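\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}[1]{\Vert #1\Vert_\Gamma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{How small can a subgroup be in the functional linear model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fusion methods for the functional linear model leave the partition of the subjects unrestricted, so memberships may depend on the covariate curves. In this setting we determine, up to constant factors, the separation needed to detect a fixed number $K$ of subgroups, each containing at least $N$ of the $n$ subjects, for $\sqrt n\le N\le n/(2K)$. We assume a known symmetric log-concave covariate law with eigenvalues of order $j^{-a}$, coefficient functions of Sobolev smoothness $s$ in its eigenbasis with $r=a+2s\ge4$, and sub-Gaussian errors of known variance. At a fixed, sufficiently small separation, the critical subgroup size is $n^{(2r+2)/(3r+2)}$ for $K=2$ and $n^{(4r+2)/(5r+2)}$ for every $K\ge3$. By contrast, a size of order $\sqrt n$ suffices when memberships are independent of the covariates. For normal errors, the size needed to tell $K$ subgroups from $K-1$ lies between the orders $n^{1-1/(4K-5)}$ and $n^{1-1/(4K-2)}$. The detection lower bound for small subgroups hides them in a thin slab whose direction is randomized at many scales.
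\end{abstract}

\begin{keyword}
Detection boundary \sep Functional linear regression \sep Log-concave design \sep Minimax lower bound \sep Subgroup analysis
\MSC[2020] Primary 62R10 \sep Secondary 62C20
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec1}}

Many studies record a curve and a scalar outcome for each subject. The functional linear model (FLM) links the two through an integral against a coefficient function. Its theory is well developed when all subjects share that function \citep{Cardot03,Hall07,CaiYuan12}. For a heterogeneous population, the model becomes
\begin{equation}\label{model}
y_i=\int_{\mathcal X}X_i(t)\beta_i(t)\,dt+\epsilon_i,\qquad i\in\{1,\ldots,n\},
\end{equation}
where $\beta_1,\ldots,\beta_n$ take only $K$ distinct values and thereby define $K$ latent subgroups.

Yao, Fu and Lee \cite{Yao11} fitted this model as a finite mixture. Sun, Liu and Wang \cite{SLW22} adapted the concave fusion method of \cite{Ma17} to it. They condition on the covariates and treat the partition as a parameter, so the way in which memberships depend on the curves is left open. One advantage they cite for fusion is its potential to handle small subgroups. Their oracle property, however, is derived for subgroup sizes proportional to $n$. The recent extension of Sun, Zhao and Xue \cite{SZX26}, which includes a test of heterogeneity, keeps this restriction and also assumes a fixed separation between the coefficient functions. This raises the question of how far the requirements on size and separation can be relaxed by any method.

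The lower bounds that we know do not answer this question. Minimax estimation and detection in two-component regression mixtures were studied in \cite{Chen14,Fan18} for components of comparable size. The theory of sparse mixtures \citep{Donoho04,CJJ11,Kotekal21} does treat rare components, but every observation has the same chance of belonging to one. In the contamination model of \cite{DGKPX26}, the law of a contaminated response depends on the covariates, while the probability of contamination does not.

In this article, we find the joint boundary in subgroup size and separation for detecting heterogeneity under unrestricted memberships. The upper and lower bounds agree up to constants. They hold for a known symmetric log-concave design with eigenvalue decay $a$, smoothness $s$ with $r=a+2s\ge4$, a known error variance, and minimum sizes between $\sqrt n$ and $n/(2K)$. At a fixed, sufficiently small separation, the critical size is $n^{(2r+2)/(3r+2)}$ for two subgroups and $n^{(4r+2)/(5r+2)}$ for any fixed larger number. We also show that counting the subgroups requires a size of order at least $n^{1-1/(4K-5)}$. Hence, in a guarantee that is uniform over partitions and covers every fixed $K$, the assumption of proportional sizes cannot be weakened to $n^{1-\delta}$ for any $\delta>0$.

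The proofs build on several known ideas. Observations near a hyperplane cannot distinguish two regressions that agree on it, a fact which underlies the anti-concentration conditions of list-decodable regression \citep{KKK19}. We also use the second moment method with random signs \citep{Ingster03}, moment matching \citep{Heinrich18,Wu20}, and the polynomial criterion for the order of a mixture \citep{Lindsay89}. The main new ingredients are a multiscale prior on the direction of the hyperplane and two weighted scans that attain the resulting bounds without logarithmic loss.

Section \ref{sec2} formulates the problem, constructs the tests and states the theorems. Section \ref{sec3} works out two examples, and Section \ref{sec4} concludes. All proofs are in the Appendix.

\section{Methods\label{sec2}}

\subsection{The detection problem}

Write $\ip{\cdot}{\cdot}$ and $\Vert\cdot\Vert_2$ for the inner product and norm of $L^2(\mathcal X)$. The covariates are independent copies of
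\[
X=\sum_{j\ge1}\kappa_j^{1/2}Z_j\phi_j,\qquad \kappa_j\asymp j^{-a},\quad a>1,
\]
where $\{\phi_j\}$ is an orthonormal basis and the scores $Z_j$ are centered and uncorrelated with unit variance. The prediction norm is given by $\gn f^2=\E\ip Xf^2=\sum_j\kappa_j\ip f{\phi_j}^2$. For fixed $s,R>0$, let
\[
\cF=\Big\{f:\ \Vert f\Vert_{(s)}^2=\sum_{j\ge1}j^{2s}\ip f{\phi_j}^2\le R^2\Big\},\qquad r=a+2s .
\]

Let $\cG=\{\cG_1,\ldots,\cG_K\}$ be a partition of $\{1,\ldots,n\}$, with $\beta_i=\xi_k$ in (\ref{model}) for $i\in\cG_k$. We denote by $\cP_K(N,b)$ the class of models in which $\xi_1,\ldots,\xi_K$ are nonrandom elements of $\cF$ and
\[
\min_{k\ne l}\Vert\xi_k-\xi_l\Vert_2\ge b,\qquad \min_k|\cG_k|\ge N\quad\text{almost surely}.
\]
The conditional law of $\cG$ given $X_1,\ldots,X_n$ is otherwise arbitrary. The homogeneous class is $\cP_1=\cP_1(N,b)$. For two classes, the minimax testing risk is
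\[
\cR(\cP,\cP')=\inf_T\Big\{\sup_{P\in\cP}P(T=1)+\sup_{P\in\cP'}P(T=0)\Big\},
\]
where $T$ ranges over all tests based on $(X_i,y_i)_{i\le n}$, and a supremum over an empty class is zero. Any method that selects the number of subgroups yields such a test.

\subsection{Testing procedures}\label{sec22}

Put $p=N/n$ and $\tau=p\Delta$, where $\Delta$ is a target separation in the prediction norm. For $\rho>0$, let $\cF_\rho\subset\cF$ be a $\rho$-net of $\cF$ in $\gn\cdot$ of minimal cardinality. Write $e_i(\beta)=y_i-\ip{X_i}\beta$. The first statistic measures the excess residual variance of a homogeneous fit:
\[
S_0=\min_{\beta\in\cF_{n^{-1/4}}}\sum_{i=1}^n\{e_i(\beta)^2-1\}.
\]

If $\gn v\asymp\Delta$, about $N$ subjects lie in the slab $|\ip xv|\le\tau$. To look for a subgroup in such a slab, fix $\eta\in(0,1/8]$ and define
\[
\cV=\{f-g:\ f,g\in\cF_{\eta\tau},\ \gn{f-g}\ge\Delta/4\},\qquad
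\psi(u)=\mathrm{sign}(u)\min(1,|u|^{-1}),\qquad \psi_v(x)=\psi(\ip xv/\tau).
\]
Appendix A constructs, for each $v\in\cV$, a function $h_v$ bounded by a constant multiple of $p$ such that $\omega_v=\psi_v-h_v$ is uncorrelated with every linear functional of $X$. The two scan statistics are
\[
S_1=\max_{v\in\cV}\sum_{i=1}^n\omega_v(X_i)y_i,\qquad
S_2=\min_{\beta\in\cF_{\eta\tau}}\max_{v\in\cV}\sum_{i=1}^n\psi_v(X_i)^2\{e_i(\beta)^2-1\}.
\]
Given a constant $A$, homogeneity is rejected according to the following rules.
\begin{itemize}
\item[(T1)] If $K=2$, reject when $S_0>A\sqrt n$ or $S_1>\eta^{1/2}N\tau$.
\item[(T2)] If $K\ge3$ and $n^{1/4}N^{-1/2}\le N^{-r/(4r+2)}$, reject when $S_0>A\sqrt n$.
\item[(T3)] If $K\ge3$ and $n^{1/4}N^{-1/2}>N^{-r/(4r+2)}$, reject when $S_2>\eta^{1/2}N\tau^2$.
\end{itemize}

\noindent\textbf{Remark 1}. The tests use $N$, $\cF$, the law of $X$, and the variance and a tail bound of the errors. They do not use the error density. Their purpose is to show that the lower bound is sharp, and we make no claim of computational efficiency.

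\subsection{Statistical properties}

The results require four conditions.\\
(C1) For every $J$, the vector $(Z_1,\ldots,Z_J)$ has a log-concave density that is symmetric about the origin.\\
(C2) $r=a+2s\ge4$.\\
(C3) The errors are independent and identically distributed, and independent of $(X_1,\ldots,X_n,\cG)$. They have mean 0 and variance 1, and $\E e^{t\epsilon_1}\le e^{\nu^2t^2/2}$ for all $t$, where $\nu\ge1$ is fixed.\\
(C4) $K\ge2$ is fixed and $\sqrt n\le N\le n/(2K)$.

Condition (C1) covers Gaussian processes. It also covers independent uniform scores, for which $\Vert X\Vert_2$ is bounded as in \cite{SLW22}. Condition (C2) holds whenever $s\ge3/2$. Under (C3) the variance is known and scaled to one, and the classes $\cP_K(N,b)$ include every error law that (C3) allows. The constants below may depend on $K$, $s$, $R$, $\nu$ and $(\kappa_j)$.

Define
\begin{equation}\label{rate}
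\Delta_K=
\begin{cases}
\max\Big\{n^{1/4}N^{-1/2},\ \dfrac nN\,N^{-r/(2r+2)}\Big\},&K=2,\\[2ex]
\dfrac nN\,\min\Big\{n^{1/4}N^{-1/2},\ N^{-r/(4r+2)}\Big\},&K\ge3.
\end{cases}
\end{equation}

\begin{theorem}\label{thm1}
Assume (C1)--(C4). There is a constant $b_0>0$ with the following property. For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ such that, if $n\ge n_\alpha$ and $0<b\le\min\{b_0,c_\alpha\Delta_K^{2s/r}\}$, then
\[
\cR\{\cP_1,\cP_K(N,b)\}\ge1-\alpha .
\]
This remains true if the errors are known to be normal and the null coefficient function is known to be zero.
\end{theorem}

Theorem \ref{thm1} holds for each design satisfying the conditions. The next result shows that its order cannot be improved.

\begin{theorem}\label{thm2}
Assume (C1)--(C4). For every $\alpha\in(0,1)$ there are $C_\alpha$ and $n_\alpha$ such that, if $n\ge n_\alpha$ and $b\ge C_\alpha\Delta_K^{2s/r}$, then
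\[
\cR\{\cP_1,\cP_K(N,b)\}\le\alpha .
\]
When the alternative is nonempty, the tests (T1)--(T3) attain this bound with $\Delta=M\Delta_K$ and suitable constants $A$, $\eta$ and $M$.
\end{theorem}

Thus the minimax separation has order $\Delta_K^{2s/r}$ whenever $\Delta_K\le1$. The second term of $\Delta_2$ is the usual prediction rate for a homogeneous sample of size $N$ \citep{CaiYuan12}, multiplied by $n/N$. Setting $\Delta_K\asymp1$ gives the critical size.

\begin{corollary}\label{cor1}
Assume (C1)--(C3). Fix $K\ge2$ and $b\in(0,b_0]$, let $1\le N\le n/(2K)$, and put
\[
N_2^*=n^{(2r+2)/(3r+2)},\qquad N_K^*=n^{(4r+2)/(5r+2)}\quad(K\ge3).
\]
As $n\to\infty$, the risk $\cR\{\cP_1,\cP_K(N,b)\}$ tends to 1 if $N/N_K^*\to0$, and to 0 if $N/N_K^*\to\infty$.
\end{corollary}

\noindent\textbf{Remark 2}. These sizes are caused by the dependence of the memberships on the covariates. If $\cG$ is independent of the covariates and $b$ is fixed, then $S_0$ alone has risk at most $\alpha$ for large $n$, once $N$ exceeds a sufficiently large multiple of $\sqrt n$. This is verified after the proof of Theorem \ref{thm2}.

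\noindent\textbf{Remark 3}. Theorem 2 of \cite{SLW22} states that the oracle estimator is, with high probability, a local minimizer of the fusion criterion. For sizes proportional to $n$, it is interpreted there as subgroup recovery under $b\gg n^{-(3-\sigma_0)/2}L^4$, where $L$ is the number of B-splines and $0<\sigma_0\le3/5$. For slowly growing $L$ this admits $b=1/n$. Theorem \ref{thm1} with $N=n/(2K)$ shows that even detection is impossible in the minimax sense when $b=o(n^{-s/(2r)})$, and $s/(2r)<1/4$. So that condition cannot be a uniform sufficient condition for recovery from the data.

We next turn to counting the subgroups and estimating their coefficient functions.

\begin{theorem}\label{thm3}
Assume (C1) and (C2), and restrict all classes to standard normal errors in (C3). Fix $K\ge2$, $b\in(0,b_0]$ and $\alpha\in(0,1)$. There are constants $c,C>0$ such that the following hold for all large $n$.
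\begin{itemize}
\item[(i)] If $N\le c\,n^{1-1/(4K-5)}$, then $\cR\{\cP_{K-1}(N,b),\cP_K(N,b)\}\ge1-\alpha$.
\item[(ii)] If $N\ge C\,n^{1-1/(4K-2)}$, then $\cR\{\cP_{K-1}(N,b),\cP_K(N,b)\}\le\alpha$.
\item[(iii)] If $N\le c\,n^{1-1/(4K-3)}$, then for every estimator of the set $\{\xi_1,\ldots,\xi_K\}$ there is a model in $\cP_K(N,b)$ under which its Hausdorff error in $\Vert\cdot\Vert_2$ is at least $b/2$ with probability at least $(1-\alpha)/2$.
\end{itemize}
\end{theorem}

The exponents in (i) and (ii) do not match, but both have the form $1-1/\{4K+O(1)\}$. We do not claim that (iii) is sharp.

\section{Illustrative examples\label{sec3}}

Take the trigonometric basis on $[0,1]$, independent uniform scores, $\kappa_j=j^{-2}$, $s=2$ and normal errors, so that $r=6$. The covariates are bounded in $L^2$, and the roughness $\Vert\xi_k''\Vert_2$ penalized in \cite{SLW22} is bounded on $\cF$.

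\subsection{Example 1: two subgroups}

The minimax separation has order $\max\{n^{1/6}N^{-1/3},\,n^{2/3}N^{-20/21}\}$ for $N\ge n^{7/10}$, and the two terms cross at $N=n^{21/26}$. Above the crossing point, memberships drawn at random are least favorable. Below it, the least favorable subgroup consists of the subjects closest to the hyperplane $\ip x{\xi_1-\xi_2}=0$. For fixed $b\le b_0$, the subgroup is undetectable if $N\ll n^{7/10}$. If $n^{7/10}\ll N\ll n^{4/5}$, it can be detected, but there is no uniformly consistent estimator of the two coefficient functions.

\subsection{Example 2: three subgroups}

Two small subgroups with coefficient functions $\xi_1+v$ and $\xi_1-v$ can share one slab. Their effects on the conditional mean then cancel, and only higher moments reveal them. The minimax separation has order $\min\{n^{5/6}N^{-1},\,n^{2/3}N^{-32/39}\}$ for $N\ge n^{13/16}$. For fixed $b\le b_0$, heterogeneity is undetectable if $N\ll n^{13/16}$. If $n^{13/16}\ll N\ll n^{6/7}$, it is detectable, but no procedure can reliably decide between two and three subgroups.

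\section{Conclusion\label{sec4}}

Under (C1)--(C4), we have located the detection boundary for subgroups in the FLM as a function of their size and separation. Leaving the partition unrestricted raises the necessary size by a power of $n$, and this power depends on the regularity of the problem even when the separation is fixed. A guarantee for smaller subgroups needs further information, such as a restriction on how memberships depend on the curves.

The exact exponents for counting and estimation remain open. It would also be useful to have computationally efficient versions of the scans, and to find the boundary when the error variance is unknown.

\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they do not depend on $n$, $N$, $b$, $\alpha$, $A$, $\eta$ or $M$. The facts about the design that we use are collected in Lemma \ref{lem1} at the end. Its part (a) and Minkowski's inequality imply that $\Vert X\Vert_2$ has finite moments of all orders. We also use the Chernoff bounds for a sum $B$ of independent $[0,1]$-valued variables:
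\begin{equation}\label{chernoff}
\Pr(B\ge2u)\le e^{-u/3}\ \text{ if }\E B\le u,\qquad \Pr(B\le2u/3)\le e^{-u/18}\ \text{ if }\E B\ge u .
\end{equation}

\subsection*{A. Details of the testing procedures}

In the coordinates $\kappa_j^{1/2}\ip f{\phi_j}$, the class $\cF$ is an ellipsoid in $\ell^2$ with semi-axes at most $Cj^{-r/2}$. The classical entropy bound for such ellipsoids \citep{KT61} gives
\begin{equation}\label{entropy}
\log|\cF_\rho|\le C\rho^{-2/r},\qquad\rho>0 .
\end{equation}
With $f_j=\ip f{\phi_j}$, H\"older's inequality gives $\sum f_j^2\le(\sum j^{-a}f_j^2)^{2s/r}(\sum j^{2s}f_j^2)^{a/r}$. Hence
\begin{equation}\label{interp}
\gn{\xi-\xi'}\ge c\Vert\xi-\xi'\Vert_2^{r/(2s)},\qquad\xi,\xi'\in\cF .
\end{equation}

Let $v\in\cV$, so that $\tau/\gn v\le4p$. Parts (e) and (a) of Lemma \ref{lem1} give, for every $g\in L^2(\mathcal X)$,
\[
|\E\psi_v(X)\ip Xg|\le Cp\gn g\le Cp\,\E|\ip Xg| .
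\]
So $\ip\cdot g\mapsto\E\psi_v(X)\ip Xg$ is a linear functional of norm at most $Cp$ on a subspace of $L^1(P_X)$, where $P_X$ is the law of $X$. By the Hahn--Banach theorem and the duality between $L^1$ and $L^\infty$, it is represented by a bounded measurable function $h_v$. With $\omega_v=\psi_v-h_v$, we obtain
\begin{equation}\label{orth}
\sup_x|h_v(x)|\le Cp,\qquad\E\,\omega_v(X)\ip Xg=0\quad\text{for all }g .
\end{equation}

\subsection*{B. Proofs}

In the proofs of Theorems \ref{thm1} and \ref{thm2}, set $m=1$ if $K=2$ and $m=2$ if $K\ge3$.

\subsubsection*{Proof of Theorem \ref{thm1}}

Take standard normal errors, and let $P_0$ be the law of the data when all coefficient functions vanish. For any mixture $\bar P$ of alternatives, the risk is at least $1-\mathrm{TV}(\bar P,P_0)$. We bound total variation by the square root of the $\chi^2$ divergence.

Our constructions label the subjects independently, and each label has probability at least $3p/2$. By (\ref{chernoff}), some subgroup has fewer than $N$ members with probability at most $Ke^{-N/12}$. On that event we replace the partition by a fixed balanced one. This enforces the size constraint and changes the law by $o(1)$ in total variation, so it suffices to analyze the unmodified constructions.

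For a law $Q$ with bounded support and moments $M_j(Q)$, the likelihood ratio of $Q*\mathcal N(0,1)$ to $\mathcal N(0,1)$ is $L_Q(y)=\int e^{\mu y-\mu^2/2}dQ(\mu)$. For standard normal $y$,
\begin{equation}\label{hermite}
\E L_Q(y)L_{Q'}(y)=\iint e^{\mu\mu'}dQ(\mu)\,dQ'(\mu')=\sum_{j\ge0}\frac{M_j(Q)M_j(Q')}{j!}.
\end{equation}

\emph{Step 1: the base direction.} Take $b_0\le R/(2K^2)$. Let $J=\lfloor\{R/(2K^2b)\}^{1/s}\rfloor\ge1$ and $v_0=b\phi_J$, so that $\Vert v_0\Vert_{(s)}\le R/(2K^2)$. In this proof, put $\Delta=\gn{v_0}$ and $\tau=p\Delta$. Then
\[
\Delta\le Cb^{r/(2s)}\le\gamma\Delta_K,
\]
where $\gamma\in(0,1]$ can be made arbitrarily small through $c_\alpha$. We decrease $b_0$ so that $\Delta\le1$. Steps 2--4 treat the case
\begin{equation}\label{slabcase}
\tau\le\gamma\min\big\{N^{-r/(2mr+2)},\ (Np)^{-1/(2m)}\big\}.
\end{equation}
For $K\ge3$, this is exactly the inequality $\Delta\le\gamma\Delta_K$. For $K=2$, it holds when $N\le n^{3(r+1)/(4r+2)}$. In that range the second term of $\Delta_2$ is the larger, so $\tau\le\gamma N^{-r/(2r+2)}$. Moreover, $r\ge4$ gives $N\le n^{(r+1)/(r+2)}$, which is equivalent to $N^{-r/(2r+2)}\le(Np)^{-1/2}$. The remaining case is treated in Step 5.

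\emph{Step 2: the prior.} For a small constant $c_0>0$, let $d=\lfloor\min\{c_0\tau^{-2/r},1/p\}\rfloor$. Write $j'=j$ for $j<J$ and $j'=j+1$ for $j\ge J$. With independent uniform signs $\zeta_1,\ldots,\zeta_d$, define
\[
v=v_0+w,\qquad w=\tau d\sum_{j=1}^d j^{-3/2}\zeta_j\,\kappa_{j'}^{-1/2}\phi_{j'} .
\]
We have $\Vert w\Vert_{(s)}^2\le C\tau^2d^2\sum_{j\le d}j^{r-3}\le C\tau^2d^r\le Cc_0^r$. Choose $c_0$ so that $\Vert w\Vert_{(s)}\le R/(2K^2)$, and decrease $b_0$ so that $d\ge1$. These choices do not involve $\alpha$. The function $w$ has no component along $\phi_J$, and $\gn w^2\le2\tau^2d^2\le2\Delta^2$. Therefore
\[
\Vert v\Vert_{(s)}\le R/K^2,\qquad\Vert v\Vert_2\ge b,\qquad\Delta\le\gn v\le2\Delta ,
\]
and $\gn v$ does not depend on the signs.

\emph{Step 3: the subgroups.} If $K=2$, let $\lambda_2=1$. If $K\ge3$, let $\lambda_k=k-1$ for $2\le k<K$ and $\lambda_K=-(K-1)(K-2)/2$, so that $\sum_{k=2}^K\lambda_k=0$. The $\lambda_k$ are distinct nonzero integers bounded by $K^2$ in absolute value. Hence $\xi_1=0$ and $\xi_k=\lambda_kv$ belong to $\cF$ and are $b$-separated.

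Choose $t_v$ so that the slab $B_v=\{x:|\ip xv|\le t_v\}$ has probability $3(K-1)p/2$, which is at most $3/4$. By Lemma \ref{lem1}(a), $t_v\le8K\tau$. A subject with $X_i\notin B_v$ joins $\cG_1$. A subject with $X_i\in B_v$ joins one of $\cG_2,\ldots,\cG_K$ uniformly at random. By (C4), every label has probability at least $3p/2$.

\emph{Step 4: the second moment.} Let $L_v$ be the likelihood ratio of one observation $(X,y)$ with respect to the null, and let $v'$ be an independent copy of $v$ with signs $\zeta_j'$. Apply (\ref{hermite}) conditionally on $X$. The terms with $j\ge1$ vanish outside $B_v\cap B_{v'}$, and the term $j=1$ vanishes everywhere when $K\ge3$. Since $\tau\le1$,
\begin{equation}\label{overlap}
0\le\E_0L_vL_{v'}\le1+P_X(B_v\cap B_{v'})\sum_{j\ge m}\frac{(8K^3\tau)^{2j}}{j!}\le1+C\tau^{2m}P_X(B_v\cap B_{v'}).
\end{equation}
Put $W=\sum_{j\le d}j^{-3}\mathbf 1(\zeta_j\ne\zeta_j')$, so that $\gn{v-v'}=2\tau d\,W^{1/2}$. Because $\gn v=\gn{v'}$, the covariance matrix of $(\ip Xv,\ip X{v'})$ has determinant
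\[
\tfrac14\gn{v+v'}^2\gn{v-v'}^2\ge\Delta^2\gn{v-v'}^2 .
\]
Lemma \ref{lem1}(b) and the bound $P_X(B_v)\le Cp$ now give
\[
P_X(B_v\cap B_{v'})\le C\min\Big\{p,\frac{\tau^2}{\Delta\gn{v-v'}}\Big\}\le\frac{Cp}{d}\,Y,\qquad Y=\min(d,W^{-1/2}).
\]
Let $\bar P$ be the mixture over $v$. By (\ref{overlap}),
\[
1+\chi^2(\bar P,P_0)=\E_{v,v'}(\E_0L_vL_{v'})^n\le\E e^{\theta Y},\qquad\theta=CN\tau^{2m}/d .
\]
The definition of $d$ and (\ref{slabcase}) yield $\theta\le C\max\{N\tau^{2m+2/r},Np\tau^{2m}\}\le C\gamma^2$.

The tail of $Y$ is exponential, uniformly in $d$. Indeed, if $Y\ge2\ell$ for an integer $\ell\ge1$, then $\ell\le d$ and
\[
\sum_{j\le\ell}\mathbf 1(\zeta_j\ne\zeta_j')\le\ell^3W\le\ell/4 .
\]
By Hoeffding's inequality, this has probability at most $e^{-\ell/8}$. Consequently $\E e^{\theta Y}\le1+C\theta$ for $\theta\le1/32$. Thus $\chi^2(\bar P,P_0)\le C\gamma^2$ for small $\gamma$, which proves the theorem under (\ref{slabcase}).

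\emph{Step 5: $K=2$ and $N>n^{3(r+1)/(4r+2)}$.} Here $N>n^{3/4}$ and $\Delta\le\gamma n^{1/4}N^{-1/2}\le n^{-1/8}$. Let $q=3p/2$, $\xi_1=-qv_0$ and $\xi_2=(1-q)v_0$. Each subject joins $\cG_2$ with probability $q$, independently of its covariate. Given $\ip Xv_0=t$, the law $Q$ of the regression mean has $M_1(Q)=0$ and $|M_j(Q)|\le2q|t|^j$.

Replace $Q$ by a point mass at zero whenever $|t|>1$. By Lemma \ref{lem1}(a), this changes the law of the sample by at most $Cn\exp(-cn^{1/8})=o(1)$ in total variation. By (\ref{hermite}), the modified law has $\chi^2$ divergence at most $Cq^2\E\ip X{v_0}^4\le Cp^2\Delta^4$ per observation. Since $np^2\Delta^4\le\gamma^4$, the divergence of the sample is at most $\exp(C\gamma^4)-1$. Taking $\gamma$ small completes the proof. \qed

\subsubsection*{Proof of Theorem \ref{thm2}}

We choose $A$, then $\eta$, then $M\ge1$, and finally $C_\alpha$ and $n_\alpha$. Let $\Delta=M\Delta_K$ and $\tau=p\Delta$. By (\ref{interp}), a large $C_\alpha$ ensures $\gn{\xi_k-\xi_l}\ge\Delta$ for $k\ne l$ under every alternative. We may assume that the alternative is nonempty, and then $\tau\le\Delta\le C$. Write $\mu_i=\ip{X_i}{\beta_i}$.

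Call an event \emph{likely} if, for fixed $\eta$, its probability can be made arbitrarily close to one by taking $M$ and $n$ large, uniformly over $N$ and over the models. In cases (T1) and (T3), we have $\tau\ge MN^{-r/(2mr+2)}$ and hence $N\tau^{2m}\ge M^2\tau^{-2/r}$. By (\ref{entropy}),
\begin{equation}\label{union}
|\cF_{\eta\tau}|\,|\cV|\exp(-c\eta^2N\tau^{2m})\le\exp\{-(c\eta^2M^2-C\eta^{-2/r})\tau^{-2/r}\},
\end{equation}
which tends to zero uniformly as $M\to\infty$. So if each of a family of events indexed by $(\beta,v)\in\cF_{\eta\tau}\times\cV$ fails with probability at most $C\exp(-c\eta^2N\tau^{2m})$, their intersection is likely. As $\tau\le C$, this includes failure probabilities $e^{-cN}$ and $2e^{-c\eta N\tau^2}$.

\emph{Step 1: the statistic $S_0$.} Let $D(\beta)=\sum_i(\mu_i-\ip{X_i}\beta)^2$. Then
\[
\sum_i\{e_i(\beta)^2-1\}-D(\beta)=\sum_i(\epsilon_i^2-1)+2\sum_i\epsilon_i\mu_i-2\Big\langle\sum_i\epsilon_iX_i,\beta\Big\rangle .
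\]
We have $|\mu_i|\le R\Vert X_i\Vert_2$ and $\Vert\beta\Vert_2\le R$ on $\cF$. Computing second moments shows that the supremum over $\cF$ of the absolute value of the right side has expectation at most $C\sqrt n$. The same bound holds for the expected Hilbert--Schmidt norm of $\sum_i\{X_i\otimes X_i-\E(X\otimes X)\}$. Under the null, the point $\beta'\in\cF_{n^{-1/4}}$ nearest to the true coefficient function satisfies $\E D(\beta')\le\sqrt n$.

By Markov's inequality, we can therefore choose $A$ so that the following hold with probability at least $1-\alpha/8$. Under the null, $S_0\le A\sqrt n$. Under an alternative,
\begin{gather}
S_0\le A\sqrt n\quad\Longrightarrow\quad D(\beta)\le2A\sqrt n\ \text{ for some }\beta\in\cF_{n^{-1/4}},\label{S0}\\
\sum_{i=1}^n\ip{X_i}{\xi-\xi'}^2\le n\gn{\xi-\xi'}^2+A\sqrt n\quad\text{for all }\xi,\xi'\in\cF.\label{HS}
\end{gather}
We work on this event from now on.

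\emph{Step 2: few subjects are close to a hyperplane.} By Lemma \ref{lem1}(a), there is $c_1\in(0,1]$ such that $\Pr(|\ip Xf|<c_1t\gn f)\le t/8$ for all $f$ and all $t>0$. For nonrandom $f$ and $u>0$, (\ref{chernoff}) shows that, with probability at least $1-e^{-u/12}$,
\begin{equation}\label{few}
\#\{i:\ |\ip{X_i}f|<c_1(u/n)\gn f\}\le u/2 .
\end{equation}
Since $\log|\cF_{n^{-1/4}}|\le Cn^{1/(2r)}$ and $N\ge\sqrt n$, with probability $1-o(1)$ inequality (\ref{few}) holds simultaneously for
\begin{equation}\label{family}
f=\xi_k-\beta,\qquad k\le K,\qquad\beta\in\cF_{n^{-1/4}},\qquad u\in\{N/K,\,N,\,n/2\}.
\end{equation}
We work on this event as well.

Next let $f$ and $g$ be nonrandom with $\gn f\ge\Delta/2$ and $\gn g\le2\eta\tau$, and put $v=f+g$. Then $\gn v\ge\Delta/4$. Call subject $i$ bad if $|\ip{X_i}f|<c_1\tau/2$ or $|\ip{X_i}f|\le2|\ip{X_i}g|$. By Lemma \ref{lem1}(c), this has probability at most $p/8+C\eta p\le p/4$ for small $\eta$. If $i$ is not bad, then $\ip{X_i}v$ has the sign of $\ip{X_i}f$ and at most $3/2$ times its magnitude. So, with probability at least $1-e^{-N/12}$,
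\begin{equation}\label{signal}
\psi_v(X_i)\ip{X_i}f\ge\min\{|\ip{X_i}f|,\,2\tau/3\}\ge c_1\tau/2\quad\text{for all but at most $N/2$ subjects.}
\end{equation}

\emph{Step 3: case (T1).} Fix $\xi\in\cF$ and $v\in\cV$. By (\ref{orth}), the variables $\omega_v(X_i)(\ip{X_i}\xi+\epsilon_i)$ are independent and centered. For $j\ge2$ we have $|\omega_v|^j\le C^j(\psi_v^2+p)$. Hence, by (C3) and Lemma \ref{lem1}(a),(d), their $j$th absolute moments are at most $j!\,C^jp$. Bernstein's inequality gives
\begin{equation}\label{noise1}
\Big|\sum_i\omega_v(X_i)(\ip{X_i}\xi+\epsilon_i)\Big|\le\eta N\tau
\end{equation}
with failure probability at most $2\exp(-c\eta^2N\tau^2)$. By (\ref{union}), it is likely that (\ref{noise1}) holds for all $v\in\cV$. Under the null this gives $S_1\le\eta N\tau$, so the test accepts.

Under an alternative, one subgroup has at least $n/2$ members. We argue on the event $|\cG_1|\ge n/2$. The other event is handled by exchanging the labels, which at most doubles the failure probabilities below. Put $f=\xi_2-\xi_1$ and suppose that $S_0\le A\sqrt n$, since otherwise the test rejects.

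Take $\beta$ from (\ref{S0}). Inequality (\ref{few}) for $\xi_1-\beta$, with $u=n/2$, gives $cn\gn{\xi_1-\beta}^2\le D(\beta)\le2A\sqrt n$. By (\ref{HS}) and $N\Delta^2\ge M^2\sqrt n$,
\[
\sum_{i\in\cG_2}\ip{X_i}f^2\le2D(\beta)+2\sum_{i=1}^n\ip{X_i}{\xi_1-\beta}^2\le CA\sqrt n\le CAN\Delta^2/M^2 .
\]
Let $\xi_k'\in\cF_{\eta\tau}$ be nearest to $\xi_k$, and set $v=\xi_2'-\xi_1'=f+g$. Then $\gn g\le2\eta\tau$ and $v\in\cV$. By (\ref{orth}), the Cauchy--Schwarz inequality and $|\cG_2|\ge N$,
\begin{equation}\label{corr}
\sum_{i\in\cG_2}|h_v(X_i)\ip{X_i}f|\le CA^{1/2}|\cG_2|\tau/M .
\end{equation}

A term $\psi_v(X_i)\ip{X_i}f$ can be negative only if $|\ip{X_i}f|\le|\ip{X_i}g|$, and its magnitude is then at most $|\ip{X_i}g|$. By Lemma \ref{lem1}(c), the sum of the negative parts over all $n$ subjects has expectation at most $Cn\eta^2\tau^2/\Delta=C\eta^2N\tau$. It thus exceeds $\eta N\tau$ with probability at most $C\eta$.

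Now write $y_i=\ip{X_i}{\xi_1}+\epsilon_i+\mathbf 1(i\in\cG_2)\ip{X_i}f$. Combining the last bound with (\ref{signal}), (\ref{corr}) and (\ref{noise1}) for $\xi=\xi_1$, we obtain
\[
S_1\ge\sum_i\omega_v(X_i)y_i\ge(c_1/4-CA^{1/2}/M)|\cG_2|\tau-2\eta N\tau>\eta^{1/2}N\tau
\]
for small $\eta$ and large $M$. The test rejects.

\emph{Step 4: case (T2).} The null is covered by Step 1. Under an alternative, for each $\beta\in\cF_{n^{-1/4}}$ some $k\in\{1,2\}$ satisfies $\gn{\xi_k-\beta}\ge\Delta/2$. By (\ref{few}) with $u=N$,
\[
D(\beta)\ge c_1^2N\tau^2/8=c_1^2M^2\sqrt n/8>2A\sqrt n
\]
for large $M$. By (\ref{S0}), the test rejects.

\emph{Step 5: case (T3).} For $\beta\in\cF_{\eta\tau}$ and $v\in\cV$, write $w_i=\psi_v(X_i)^2\in[0,1]$, $\delta_i=\mu_i-\ip{X_i}\beta$ and $D_v(\beta)=\sum_iw_i\delta_i^2$. By Lemma \ref{lem1}(d) and (\ref{chernoff}), $\sum_iw_i\le CN$ with failure probability at most $e^{-cN}$. Condition on the covariates and the partition, and suppose that this bound holds. Bernstein's inequality gives
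\[
\Pr\Big\{\Big|\sum_iw_i(\epsilon_i^2-1)\Big|>\eta N\tau^2\Big\}\le2\exp(-c\eta^2N\tau^4).
\]
The sum $2\sum_iw_i\delta_i\epsilon_i$ is sub-Gaussian with variance proxy at most $4\nu^2D_v(\beta)$. Using $(D/2+x)^2\ge2Dx$, we get
\[
\Pr\Big\{\Big|2\sum_iw_i\delta_i\epsilon_i\Big|>\tfrac12D_v(\beta)+\eta N\tau^2\Big\}\le2\exp\{-\eta N\tau^2/(4\nu^2)\}.
\]
By (\ref{union}), it is likely that, for all $(\beta,v)$,
\begin{equation}\label{sandwich}
\tfrac12D_v(\beta)-2\eta N\tau^2\le\sum_iw_i\{e_i(\beta)^2-1\}\le\tfrac32D_v(\beta)+2\eta N\tau^2 .
\end{equation}

Under the null, let $\beta'\in\cF_{\eta\tau}$ be nearest to the true function $\xi_1$, and put $U_i=\ip{X_i}{\xi_1-\beta'}^2/(\eta\tau)^2$. By Lemma \ref{lem1}(a), $\max_iU_i\le\log^3n$ with probability $1-o(1)$. By Lemma \ref{lem1}(d), $\E w_iU_i\le Cp$. Applying (\ref{chernoff}) after division by $\log^3n$ shows that $\sum_iw_i\min(U_i,\log^3n)\le CN$, with failure probability at most $\exp(-cN/\log^3n)$ for each $v$. We have $\log|\cV|\le C\eta^{-2/r}N^{1/(2r+1)}$ and $n\le N^2$. So it is likely that $\max_vD_v(\beta')\le C\eta^2N\tau^2$. Then (\ref{sandwich}) gives $S_2\le(C\eta^2+2\eta)N\tau^2$, and the test accepts for small $\eta$.

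Under an alternative, for each $\beta\in\cF_{\eta\tau}$ choose $k\in\{1,2\}$ such that $f=\xi_k-\beta$ has $\gn f\ge\Delta/2$. Let $\xi_k'\in\cF_{\eta\tau}$ be nearest to $\xi_k$, and put $v=\xi_k'-\beta\in\cV$. By (\ref{union}), it is likely that (\ref{signal}) holds for all these pairs $(f,v)$. Summing its square over the at least $N/2$ members of $\cG_k$ that satisfy it gives $D_v(\beta)\ge c_1^2N\tau^2/8$. Then (\ref{sandwich}) gives $S_2\ge(c_1^2/16-2\eta)N\tau^2$, and the test rejects for small $\eta$.

In every case, the two error probabilities sum to at most $\alpha/4+C\eta$ plus the failure probabilities of finitely many likely events. This is at most $\alpha$ for the stated order of choices. \qed

\medskip
To verify Remark 2, condition on $\cG$ and apply (\ref{few}) within $\cG_k$, with both $n$ and $u$ replaced by $|\cG_k|$. The argument of Step 4 and (\ref{interp}) then give $D(\beta)\ge cNb^{r/s}$ for all $\beta\in\cF_{n^{-1/4}}$, with probability $1-o(1)$. This exceeds $2A\sqrt n$ when $N/\sqrt n$ is large enough.

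\subsubsection*{Proof of Corollary \ref{cor1}}

Note that $N_2^*/\sqrt n\to\infty$ and $N_2^*\le N_K^*\le n^{5/6}$. If $N/N_K^*\to\infty$, then (\ref{rate}) gives $\Delta_K\to0$, and Theorem \ref{thm2} applies for every $\alpha$. If $N/N_K^*\to0$, replace $N$ by $\max(N,\sqrt n)$, which can only shrink the alternative. Then $\Delta_K\to\infty$, and Theorem \ref{thm1} applies for every $\alpha$. \qed

\subsubsection*{Proof of Theorem \ref{thm3}}

Constants may now depend on $b$.

\emph{Parts (i) and (iii).} Let $\ell=2K-3$ for (i) and $\ell=2K-2$ for (iii). Since the classes shrink as $N$ grows, we may take $p=\gamma n^{-1/(2\ell+1)}$ with $\gamma$ a small constant. Let $Q_0$ and $Q_1$ put mass $2^{1-\ell}\binom\ell j$ on the even and on the odd integers $j\in\{0,\ldots,\ell\}$, respectively. An $\ell$th finite difference annihilates polynomials of degree below $\ell$, so these are probability laws with equal moments up to order $\ell-1$.

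Put $v=b\phi_1$. Then $jv\in\cF$ for $0\le j\le\ell$, because $b_0\le R/(2K^2)$. For large $n$, choose a slab $B=\{x:|\ip xv|\le t_0\}$ of probability $2^\ell p\le1/2$. Lemma \ref{lem1}(a) gives $t_0\le Cp$. In model $e\in\{0,1\}$, a subject outside $B$ has coefficient function $0$, and a subject in $B$ has coefficient function $jv$ with $j$ drawn from $Q_e$. Every subgroup has probability at least $2p$, so the size constraint can be enforced as in the proof of Theorem \ref{thm1}.

Given $\ip Xv=t$ with $|t|\le t_0$, the density of $y$ in model 0 is at least $2^{1-\ell}$ times the standard normal density. By (\ref{hermite}), the conditional $\chi^2$ divergence of model 1 from model 0 is at most
\[
2^{\ell-1}\sum_{j\ge\ell}\{M_j(Q_1)-M_j(Q_0)\}^2\frac{t^{2j}}{j!}\le Cp^{2\ell}.
\]
It is zero outside $B$. The divergence of the sample is thus at most $\exp(Cnp^{2\ell+1})-1=\exp(C\gamma^{2\ell+1})-1$. For small $\gamma$ and large $n$, the two models are within $\alpha$ in total variation.

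If $\ell=2K-3$, the models have $K-1$ and $K$ subgroups, which proves (i). If $\ell=2K-2$, both have $K$ subgroups, and their sets of coefficient functions are at Hausdorff distance $b$. No estimate is at distance less than $b/2$ from both sets. The two error probabilities therefore sum to at least $1-\alpha$, which proves (iii).

\emph{Part (ii).} For $g=(g_1,\ldots,g_{K-1})$ with entries in $\cF_{n^{-1/4}}$, expand
\[
q_g(x,\mu)=\prod_{l=1}^{K-1}(\mu-\ip x{g_l})^2=\sum_{j=0}^{2K-2}\mu^j\ip{x^{\otimes(2K-2-j)}}{T_{j,g}} .
\]
The tensors $T_{j,g}$ have Hilbert--Schmidt norm at most $C$. Let $\tilde q_g(x,y)$ be obtained by replacing $\mu^j$ with the monic Hermite polynomial $H_j(y)$, which satisfies $\E H_j(\mu+\epsilon)=\mu^j$. Define $S_3=\min_g\sum_i\tilde q_g(X_i,y_i)$.

Given the covariates and the partition, the variables $H_j(y_i)-\mu_i^j$ are independent and centered, with variances at most $C(1+\Vert X_i\Vert_2)^{2j}$. Hence
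\[
\E\Big|S_3-\min_g\sum_iq_g(X_i,\mu_i)\Big|\le C\sum_{j=0}^{2K-2}\E\Big\Vert\sum_i\{H_j(y_i)-\mu_i^j\}X_i^{\otimes(2K-2-j)}\Big\Vert_{\mathrm{HS}}\le C\sqrt n .
\]

Under $\cP_{K-1}(N,b)$, take $g_l$ nearest to $\xi_l$. Then $q_g(X_i,\mu_i)\le(2R\Vert X_i\Vert_2)^{2K-4}\sum_l\ip{X_i}{\xi_l-g_l}^2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem1}(a), this has expectation at most $Cn^{-1/2}$. Thus $\E|S_3|\le C\sqrt n$.

Under $\cP_K(N,b)$, inequality (\ref{interp}) gives $\gn{\xi_k-\xi_l}\ge\Delta$ for $k\ne l$, with a constant $\Delta>0$. Each $g_l$ is at distance less than $\Delta/2$ from at most one $\xi_k$. So for each $g$, some $\xi_k$ is at distance at least $\Delta/2$ from every $g_l$. Apply (\ref{few}) over the family (\ref{family}) with $u=N/K$. With probability $1-o(1)$, for every $g$, at least $N/2$ members of this $\cG_k$ satisfy $|\ip{X_i}{\xi_k-g_l}|\ge c_1p\Delta/(2K)$ for all $l$. Therefore
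\[
\min_g\sum_iq_g(X_i,\mu_i)\ge cnp^{2K-1}.
\]
Reject when $S_3>A\sqrt n$. By Markov's inequality, the risk is at most $\alpha$ if $A$ and $n$ are large and $cnp^{2K-1}>2A\sqrt n$. The last inequality holds when $p$ exceeds a large multiple of $n^{-1/(4K-2)}$. \qed

\begin{lemma}\label{lem1}
Assume (C1). There are universal constants $c,C>0$ such that the following hold for all $f,g\in L^2(\mathcal X)$ with $f\ne0$ and all $t>0$.
\begin{itemize}
\item[(a)] The variable $T=\ip Xf/\gn f$ has a density bounded by $Ce^{-c|x|}$. Moreover, $\E|T|\ge c$, and $\Pr(|T|\le t)\ge3t/8$ if $t\le2$.
\item[(b)] If the covariance matrix $\Sigma$ of $(\ip Xf,\ip Xg)$ is nonsingular, then $\Pr(|\ip Xf|\le t,\,|\ip Xg|\le t)\le Ct^2(\det\Sigma)^{-1/2}$.
\item[(c)] For $j\in\{0,1\}$, $\E\{|\ip Xg|^j\,\mathbf 1(|\ip Xf|\le2|\ip Xg|)\}\le C\gn g^{j+1}/\gn f$.
\item[(d)] For integers $j\ge0$, $\E\{\psi(\ip Xf/t)^2|\ip Xg|^j\}\le j!\,C^{j+1}t\gn g^j/\gn f$.
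\item[(e)] $|\E\{\psi(\ip Xf/t)\ip Xg\}|\le Ct\gn g/\gn f$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\ip Xg=g_1T+g_2U$ with $g_1^2+g_2^2=\gn g^2$, where $U$ is a linear functional of $X$ that has unit variance and is uncorrelated with $T$. Linear maps and weak limits preserve log-concavity. So $(T,U)$ has a symmetric log-concave density $\rho$ with identity covariance. Every log-concave density on $\mathbb R^2$ with mean zero and identity covariance satisfies
\begin{equation}\label{envelope}
c\,\mathbf 1(|z|\le c)\le\rho(z)\le Ce^{-c|z|}
\end{equation}
with universal constants; see \cite{LV07} for the lower bound and \cite{Fresen13} for the upper bound. Note also that $|\ip Xg|\le\gn g\,|z|$ when $z=(T,U)$.

(a) Integrating (\ref{envelope}) gives the density bound, which implies $\E|T|\ge c$. The density of $T$ is symmetric and unimodal, so $t\mapsto\Pr(|T|\le t)$ is concave. By Chebyshev's inequality, its value at $t=2$ is at least $3/4$.

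(b) The event is a parallelogram of area $4t^2(\det\Sigma)^{-1/2}$ in the $(T,U)$ plane, and $\rho\le C$.

(c) The event implies $|T|/|z|\le2\gn g/\gn f$. This confines the polar angle of $z$ to a set of measure at most $C\gn g/\gn f$. Integrate (\ref{envelope}) in polar coordinates.

(d) For $z=(x,u)$, (\ref{envelope}) gives $|z|^j\rho(z)\le j!\,C^{j+1}e^{-c|u|/2}$. Also $\int\psi(\gn f\,x/t)^2dx=4t/\gn f$.

(e) Since $|\psi(u)|\le1/|u|$, we have $|\E\psi(\gn f\,T/t)T|\le t/\gn f$. Put $H(x)=\int_0^\infty u\rho(x,u)\,du$. The symmetry of $\rho$ gives $\int u\rho(x,u)\,du=H(x)-H(-x)$, and so
\[
|\E\psi(\gn f\,T/t)U|\le\frac t{\gn f}\int\frac{|H(x)-H(-x)|}{|x|}\,dx .
\]
Marginals of log-concave functions are log-concave \citep{Prekopa73}, so $\log H$ is concave. By (\ref{envelope}), $|\log H|\le C$ on a fixed interval $[-c',c']$. Hence $H$ is Lipschitz on $[-c'/2,c'/2]$ with a universal constant. In addition, $H(x)\le Ce^{-c|x|/2}$ everywhere. The last integral is therefore at most $C$.
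\end{proof}

\end{document}
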